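# The Number of Centers in a Fully Polynomial Bi-criteria Scheme for Euclidean $k$-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Goyal and Jaiswal showed that, under the Unique Games Conjecture, Euclidean $k$-median has no approximation scheme with $\beta k$ centers for $\beta<1.015$, and Euclidean $k$-means has none for $\beta<1.28$. They asked whether some constant $\beta$ permits a $(1+\varepsilon)$-approximation for every $\varepsilon$. We study this question for schemes whose running time is also polynomial in $1/\varepsilon$, and give nearly matching bounds for every fixed $k\ge2$.

Assume the randomized Almost Exponential Time Hypothesis. We prove that for every $\gamma>0$, no such scheme uses $O(\log^{1-\gamma}(1/\varepsilon))$ centers, *even when $k=2$*. In the other direction, we give an unconditional deterministic scheme with $2^{O(k)}\log(1/\varepsilon)$ centers, whose running time is polynomial in the input length and in $\log(1/\varepsilon)$. Both results hold for $k$-median and $k$-means, with the dimension part of the input.

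## 1 Introduction

We treat two clustering problems together.

**Definition 1.1 ($k$-median and $k$-means).** Let $\mathcal X\subset\mathbb Q^d$ have $n$ points, and let $z\in\{1,2\}$. The cost of a finite set $C\subset\mathbb R^d$ is
$$\Phi(C,\mathcal X)=\sum_{x\in\mathcal X}\min_{c\in C}\|x-c\|^z .$$
The least cost of a set of at most $k$ centers is $OPT(\mathcal X,k)$. The case $z=1$ is $k$-median, and the case $z=2$ is $k$-means.

Centers may lie anywhere in $\mathbb R^d$. All our statements hold for both values of $z$. We write $N$ for the bit length of the input, and $\ell=\log_2(1/\varepsilon)$.

**Definition 1.2 (bi-criteria scheme).** A bi-criteria scheme with $K=K(k,\varepsilon)$ centers receives $\mathcal X$, $k$ and $\varepsilon\in(0,1/2]$. It returns at most $K$ centers of cost at most $(1+\varepsilon)OPT(\mathcal X,k)$, with probability at least $2/3$ if it is randomized. It is *fully polynomial* if its running time is $(N/\varepsilon)^{O(1)}$.

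Under the Unique Games Conjecture, Bhattacharya, Goyal and Jaiswal [BGJ20] ruled out polynomial-time schemes with $\beta k$ centers, for $\beta<1.015$ when $z=1$ and for $\beta<1.28$ when $z=2$. They asked whether hardness persists with $2k$ or more centers, and whether some $\beta$ independent of $\varepsilon$ is enough.

For fixed $k$, extra centers are unnecessary if time exponential in $\mathrm{poly}(1/\varepsilon)$ is allowed [KSS10]. Their purpose is then to save time, which leads to the following question.

> *How many centers does a fully polynomial scheme need in order to compete with the best two centers?*

We show that no constant number is enough, under the following assumption.

**Hypothesis (randomized Almost ETH).** For every $\gamma\in(0,1)$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables and $O(\nu)$ clauses in time $O(2^{\nu^{1-\gamma}})$.

This is the randomized form of the hypothesis used by Karthik and Minzer [KM26]. We avoid the stronger ETH, since a recent preprint [Ant26] announces a $2^{o(\nu)}$-time algorithm for 3-SAT.

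**Theorem 1 (Main Theorem).** *Assume the randomized Almost ETH. For every $\gamma\in(0,1)$ there is $\gamma'>0$ such that, for every fixed $k\ge2$, no bi-criteria scheme with $O(\ell^{1-\gamma})$ centers runs in time $2^{\ell^{1+\gamma'}}N^{O(1)}$. In particular, no such scheme is fully polynomial. This holds even if the scheme only has to work for $\varepsilon=1/n$.*

The exponent of $\ell$ in the number of centers cannot be raised to $1$.

**Theorem 2.** *There is a deterministic bi-criteria scheme with $2^{O(k)}\ell$ centers and running time $(N+\ell)^{O(1)}$, where $k$ is part of the input.*

The two theorems also describe the price of losing nothing in the cost.

**Corollary 2.1.** *Fix $k\ge2$. In polynomial time one can find $O(\log n)$ centers of cost at most $OPT(\mathcal X,k)$. Under the randomized Almost ETH, this is impossible with $O(\log^{1-\gamma}n)$ centers, for every $\gamma\in(0,1)$.*

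*Proof.* Apply Theorem 2 with $\varepsilon=1/n$, and add a center at the most expensive point. This multiplies the cost by at most $1-1/n$. The lower bound follows from Theorem 1. ∎

Our construction also allows $k$ to grow.

**Theorem 3.** *Assume the randomized Almost ETH. For every $\gamma\in(0,1)$ there is $\gamma'>0$ with the following property. Let $\varepsilon=1/n$, and let $k=k(n)$ be polynomial-time computable, with $2\le k\le\ell$ for large $n$. Then no bi-criteria scheme with $O(\ell^{1-\gamma}2^{k/\ell^\gamma})$ centers runs in time $2^{\ell^{1+\gamma'}}N^{O(1)}$.*

Theorem 1 is the case of constant $k$.

### 1.1 Related Work

Awasthi et al. [ACKS15] proved that Euclidean $k$-means is APX-hard. Hardness of approximation for Euclidean $k$-median is due to [BGJ20] and, independently, to Cohen-Addad, Karthik and Lee [CKL22]. In all these results $k$ grows with the input.

Following Cohen-Addad et al. [CKSS26], Karthik and Minzer [KM26] used Almost ETH to rule out $(1+\varepsilon)$-approximations in time $2^{(k/\varepsilon)^{1-\gamma}}\mathrm{poly}(n,d)$, for a range of $k$ and $\varepsilon$. Their bound is much stronger than ours in running time, but it concerns algorithms that open only $k$ centers.

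For $k$-means, Makarychev et al. [MMSW16] obtain ratio $1+\varepsilon$ with $O(k\ell)$ centers in time $n^{O(\ell/\varepsilon^2)}$. Hsu and Telgarsky [HT16] lower the exponent to $O(1/\varepsilon)$. Neither scheme is fully polynomial. We know of no earlier fully polynomial scheme with $O_k(\ell)$ centers in arbitrary dimension, and of no earlier superconstant lower bound for fixed $k$.

### 1.2 Comparison with [BGJ20] and Technical Contribution

The reduction in [BGJ20] extracts a vertex cover from a clustering, so it is limited by the factor-two gap of Vertex Cover. We use a different reduction, in which *one* well-placed center saves almost $\ell$ times as much as any center can save in a "No" instance. In exchange, our $\varepsilon$ is subconstant and our hypothesis concerns running time. Theorem 1 therefore does not imply the results of [BGJ20].

The reduction has three steps.

**A hidden rare event.** We build a random vector with covariance at most $I$. In the "Yes" case, a very rare event carries a noticeable part of the variance in some direction. In the "No" case, no such event exists. Related problems are studied in [BBH+12, HL19, Bha26]. Our tool is the nonlinear log-Sobolev inequality on the cube [Sam08, PS19]. We prove that any function that nearly attains equality in it, and obeys certain linear constraints, encodes an almost satisfying assignment.

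**Many scales.** We add up $4^jr_0$ independent copies of this vector and give the sum weight $4^{-j}$, for $j=1,\dots,L$. In the "Yes" case, the rare event causes the *same* displacement at every scale, so one center profits from all $L$ scales. In the "No" case, the sums are nearly subgaussian, and a center profits only from scales close to its own norm. Hopkins and Li [HL19] also use averaging to obtain subgaussian moments. Geometrically weighted scales appear in the examples of [BFJ17].

**From squares to distances.** A long private coordinate for each point makes the two objectives nearly equivalent. This device is known; see [KM26].

The algorithm combines the relaxation of Lerman et al. [LMTZ15], nested subspaces as in Sohler and Woodruff [SW18], filtering [LV92], and exponential grids [HM04].

## 2 Useful Facts and Inequalities

**Fact 1 ([Din07], with the degree reduction of [PY91]).** A 3-CNF formula of size $\nu$ can be mapped in polynomial time to one with at most $\nu(\log\nu)^{O(1)}$ clauses, each on three distinct variables, in which every variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. If the original formula is unsatisfiable, every assignment falsifies a constant fraction of the new clauses.

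A *system* has variables $\sigma\in\{\pm1\}^m$ and equations $\lambda_B(\sigma)=0$. Here $B\subseteq[m]$, $|B|\le6$, and $\lambda_B(\sigma)=\sum_{i\in B}\lambda_{B,i}\sigma_i$ with $\lambda_{B,i}=\pm1$. Every variable occurs in at most $\Delta$ equations. The system is *far* if every assignment violates at least $\delta m$ equations.

**Lemma 4.** *For some absolute constants $\Delta$ and $\delta>0$, a 3-CNF formula of size $\nu$ can be mapped in polynomial time to a system with $m\le\nu(\log\nu)^{O(1)}$. The system is satisfiable if the formula is, and far otherwise.*

*Proof.* Apply Fact 1, and let $+1$ mean true. For a clause $c$ with literals $l_1,l_2,l_3$, introduce three variables and the equation
$$l_1+l_2+l_3-t_c+u_c+v_c=0 .$$
When $t_c=1$, this can be solved for $u_c,v_c$ exactly when the clause is true. Add the equation $t_c-t_{c'}=0$ for each edge of a constant-degree expander on the clauses. Completeness follows by setting every $t_c=1$.

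Negating all variables preserves every equation, so for soundness we may assume that at most half of the $t_c$ equal $-1$. If $q$ of them do, then $\Omega(q)$ expander equations fail. Also, all but $q$ of the falsified clauses give a violated equation. The total is $\Omega(m)$. ∎

Let $h$ be the binary entropy function in nats, and define
$$\psi(t)=\ln2-h\big(\tfrac12-\sqrt{t(1-t)}\big),\qquad t\in[0,1].$$

**Lemma 5.** *Let $\theta>0$ be small and put $a=\psi'(\theta)$. Then $0<a\le2$, $\ \theta\le\psi(\theta)\le2\theta$, and for all $t\in[0,1]$,*
$$\psi(t)\le\psi(\theta)+a(t-\theta)-\tfrac23(t-\theta)^2 .$$

*Proof.* Put $b=2\sqrt{t(1-t)}$. For $t\notin\{0,\frac12,1\}$, differentiation gives
$$\psi'(t)=2(1-2t)\frac{\operatorname{artanh}b}{b},\qquad \psi''(t)=-4\,\frac{\operatorname{artanh}b-b}{b^3}\le-\frac43 .$$
The first derivative extends continuously to $[0,1]$, with $\psi'(0)=2$. Since $\psi(0)=0$, the claims follow. ∎

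On a cube $\{\pm1\}^m$, expectations, norms and inner products refer to the uniform measure $\mu$. Put $\mathrm{Ent}(f^2)=\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]$, and let $H$ denote Shannon entropy.

**Fact 2.** Let $\mathbb Ef^2=1$, and let $\omega$ have density $f^2$.

1. $\mathrm{Ent}(f^2)=m\ln2-H(\omega)\ge\ln(1/\mu(\operatorname{supp}f))$.
2. If a family of sets $B$ covers each coordinate exactly $\Delta$ times, then $\sum_BH(\omega_B\mid\omega_{-B})\le\Delta H(\omega)$.
3. For each $i$, we have $H(\omega)-\sum_jH(\omega_j\mid\omega_{-j})\ge I(\omega_i;\omega_{-i})$.

Item 2 follows from $H(\omega_B\mid\omega_{-B})\le\sum_{i\in B}H(\omega_i\mid\omega_{<i})$. Item 3 follows from the chain rule, started at coordinate $i$.

## 3 Bi-criteria Inapproximability of Euclidean $k$-Median and $k$-Means

Fix a rational $\kappa\in(0,1/100]$. For a system on $m$ variables, set
$$\theta=1/\lceil m^\kappa\rceil,\qquad \rho=e^{-m\psi(\theta)},\qquad M=e^{\theta^7m},\qquad \Lambda=2^{\lceil\sqrt\theta\,m\rceil}.$$
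In Sections 3 and 4, $m$ is sufficiently large in terms of $\kappa$. Thus $\theta$ is small, $\theta^{17}m$ is large, and $M\le1/\rho\le\Lambda$.

**Theorem 6.** *There is a randomized reduction, running in time $\Lambda^{O(1)}$, that maps a system and an integer $2\le k\le m$ to a set $\mathcal X$ of $n=\Lambda^{12}$ points and a rational $T>0$. With probability $1-o(1)$:*

1. *If the system is satisfiable, then $(1+1/n)\,OPT(\mathcal X,k)\le T$.*
2. *If the system is far, then $OPT(\mathcal X,K)\ge(1+1/n)\,T$ for all $K\le\theta^{17}m\,e^{\theta^9k}$.*

We first deduce the hardness results.

*Proof of Theorems 1 and 3.* Choose $\kappa\le\gamma/100$ and $\gamma'=\kappa/2$. With $\varepsilon=1/n$ we have $\ell=\Theta(m^{1-\kappa/2})$, so $\sqrt m\le\ell\le m$. Hence $\theta^{17}\ge m^{-\gamma/4}\ge\ell^{-\gamma/2}$, and
$$\theta^{17}m\,e^{\theta^9k}\ge\ell^{1-\gamma/2}\,2^{k/\ell^\gamma}.$$
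For large $m$, this exceeds the number of centers of the supposed scheme.

Apply Lemma 4 and Theorem 6 to a formula, and run the scheme. Estimating the cost of its output to within $T/(3n)$ distinguishes the two cases. The total time is $2^{O(m^{1-\kappa^2/4})}$. Since $m\le\nu(\log\nu)^{O(1)}$, a constant number of repetitions contradicts the hypothesis. ∎

Theorem 6 rests on the following lemma, whose proof is postponed to Section 4.

**Lemma 7.** *Given a system, one can sample in time $\Lambda^{O(1)}$ a random vector $X\in\mathbb Q^D$ with $D\le\Lambda$, $\ \|X\|^2\le\Lambda$, $\ \mathbb EX=0$ and $\mathbb E[XX^{\mathsf T}]\preceq I$, such that:*

1. *If the system is satisfiable, some event $S$ has probability $0<\pi\le\rho$ and satisfies $\pi\|\mathbb E[X\mid S]\|^2\ge\theta^8$.*
2. *If the system is far, then every unit vector $v$ satisfies $\mathbb E\big[\langle v,X\rangle^2\,\mathbf 1\{|\langle v,X\rangle|>\tau\}\big]\le M^{-2}$, where $\tau=(\rho M)^{-1/2}$.*

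### 3.1 Construction

Let $r_0$ be a power of four with $1\le r_0\rho\sqrt M\le16$. Put
$$L=\lfloor\theta^7m/8\rfloor,\qquad r_j=4^jr_0,\qquad \Gamma=(k-1)L\theta^8/2 .$$
Then $\Gamma\to\infty$. Since $4^L\le M^{1/4}$, we also have
$$k\,r_L\,\rho\le16mM^{-1/4}\le1/10. \tag{1}$$

For $1\le j\le L$, let $Y_j\in(\mathbb Q^D)^{k-1}$ have $k-1$ independent blocks. Each block is $r_0^{-1/2}$ times a sum of $r_j$ independent copies of $X$. Let $Y$ equal $Y_j$ with probability $4^{-j}$, and equal $0$ with the remaining probability. Then $\|Y\|\le r_L\sqrt{k\Lambda}\le\Lambda^2$.

Draw independent samples $y_1,\dots,y_n$ of $Y$. With $R=2\Lambda^4$ and the standard basis $e_1,\dots,e_n$, the instance is
$$\mathcal X=\{(y_i,\,Re_i):i\in[n]\}.$$

We measure a cost $\Phi$ on the increasing affine scale
$$\Psi(\Phi)=\Phi/n-R^2\quad(z=2),\qquad\qquad \Psi(\Phi)=2R(\Phi/n-R)\quad(z=1).$$
Put $\bar S=\frac1n\sum_i\|y_i\|^2$, and define $T$ by $\Psi(T)=\bar S-3\Gamma/4$. Multiplying a cost of at most $T$ by $1+1/n$ raises $\Psi$ by at most $3R^2/n\le1$. It therefore suffices to prove
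$$\text{satisfiable: }\ \Psi(OPT(\mathcal X,k))\le\bar S-\Gamma+1,\qquad \text{far: }\ \Psi(OPT(\mathcal X,K))\ge\bar S-\Gamma/2-3. \tag{2}$$

For a set $C$ of centers in the space of $Y$, define
$$g_C(y)=\|y\|^2-\min_{c\in C}\|y-c\|^2=\max_{c\in C}\big(2\langle c,y\rangle-\|c\|^2\big),\qquad \mathrm{gain}(C)=\mathbb E\,g_C(Y).$$

**Lemma 8.** *With probability $1-o(1)$, every set $C$ of at most $\Lambda$ centers of norm at most $\Lambda^2$ satisfies $\big|\frac1n\sum_ig_C(y_i)-\mathrm{gain}(C)\big|\le1$.*

*Proof.* We have $g_C(Y)\in[-3\Lambda^4,\Lambda^4]$. Moving each center by at most $1/(16\Lambda^2)$ within the ball changes this value by at most $1/4$. The dimension is at most $\Lambda^2$, so a net of this precision gives $\exp(O(\Lambda^3\log\Lambda))$ center sets. For each of them, Hoeffding's inequality bounds the probability of a deviation above $1/2$ by $2\exp(-\Lambda^4/32)$. Take a union bound. ∎

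From now on, assume that this event holds.

### 3.2 Completeness

Let $S$ and $\pi$ be as in Lemma 7, and put $c=\mathbb E[X\mid S]$. Since $\mathbb EX=0$, we have $\mathbb E[X\mid S^c]=-\pi c/(1-\pi)$. Let $c_b$ equal $r_0^{-1/2}c$ in block $b$ and zero elsewhere. Take $C=\{0,c_1,\dots,c_{k-1}\}$.

Fix $j$. Let $\mathcal E_b$ be the event that $S$ occurs for exactly one of the copies forming $Y_j$, and that this copy is in block $b$. These events are disjoint. By (1), $\Pr[\mathcal E_b]\ge0.9\,r_j\pi$, and
$$\mathbb E\big[2\langle c_b,Y_j\rangle-\|c_b\|^2\ \big|\ \mathcal E_b\big]=\frac{\|c\|^2}{r_0}\Big(1-\frac{2(r_j-1)\pi}{1-\pi}\Big)\ge0.9\,\frac{\|c\|^2}{r_0}.$$
Also $g_C\ge0$ everywhere, because $0\in C$. Hence $\mathbb E\,g_C(Y_j)\ge(k-1)4^j\theta^8/2$. Summing with the weights $4^{-j}$ gives $\mathrm{gain}(C)\ge\Gamma$.

Pad the centers of $C$ with zeros. The first half of (2) now follows from Lemma 8, together with $\sqrt{R^2+u}\le R+u/(2R)$ when $z=1$.

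### 3.3 Soundness

Suppose that the system is far, and let $K\le\theta^{17}m\,e^{\theta^9k}$. Then $K\le\theta^9Le^{\theta^9k}\le\sqrt M$.

**Lemma 9.** *For every unit vector $v$ and every $j\in[L]$, we can write $2^{-j}\langle v,Y_j\rangle=G+E$, where $\Pr[|G|\ge y]\le2e^{-y^2/3}$ for all $y\ge0$, and $\mathbb E[E^2]\le1/M$.*

*Proof.* The variable equals $r_j^{-1/2}\sum_{b,i}\langle v_b,X_{b,i}\rangle$, where $v_b$ is block $b$ of $v$. Split each summand according to whether its absolute value exceeds $\tau\|v_b\|$, and center both parts. This writes the variable as $Z'+Z''$, where $Z''$ collects the large parts. Independence and Lemma 7 give $\mathbb E[Z''^2]\le M^{-2}$.

The summands of $Z'$ have total variance at most $1$. Each has absolute value at most $2\tau/\sqrt{r_j}\le M^{-1/4}$. Bernstein's inequality gives
$$\Pr[|Z'|\ge y]\le2\exp\big(-\min\{y^2,\,yM^{1/4}\}/3\big).$$
Set $G=Z'\,\mathbf 1\{|Z'|\le M^{1/4}\}$. Then $G$ has the required tail, and $\mathbb E(Z'-G)^2=e^{-\Omega(\sqrt M)}$. So $E=Z''+Z'-G$ satisfies $\mathbb E[E^2]\le1/M$. ∎

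**Lemma 10.** *Every set $C$ of at most $K$ centers has $\mathrm{gain}(C)\le\Gamma/2$.*

*Proof.* Fix $j$ and a nonzero $c\in C$. Put $s=s_{c,j}=2^{-j}\|c\|$, and apply Lemma 9 to $c/\|c\|$. Then
$$4^{-j}\big(2\langle c,Y_j\rangle-\|c\|^2\big)=2s(G+E)-s^2\le w_c+2E^2,\qquad w_c:=\max\{0,\,2sG-s^2/2\}.$$
For $c=0$, take $w_c=E=0$.

We have $w_c\le2G^2$ and $w_c\le2s|G|$. Moreover $w_c>0$ forces $|G|>s/4$, so $w_c\le8|G|^3/s$. By the tail bound on $G$, there is an absolute constant $C_1$ with
$$\mathbb E\big[e^{w_c/12}-1\big]\le\mathbb E\big[w_c\,e^{G^2/6}\big]\le C_1\min\{s,1/s\}.$$
Jensen's inequality then gives
$$\mathbb E\max_cw_c\le12\ln\Big(1+C_1\sum_{c\ne0}\min\{s_{c,j},1/s_{c,j}\}\Big).$$

For each $c\ne0$ we have $\sum_j\min\{s_{c,j},1/s_{c,j}\}\le4$. This is the sense in which one center serves only a few scales. The outcome $Y=0$ contributes at most zero to the gain. Summing over $j$ and using concavity of the logarithm,
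$$\mathrm{gain}(C)\le12L\ln\Big(1+\frac{4C_1K}{L}\Big)+\frac{2KL}{M}\le12L\theta^9(4C_1+k)+\frac{2L}{\sqrt M}=O(\theta^9kL).$$
This is at most $\Gamma/2$ for small $\theta$. ∎

Now consider any clustering of $\mathcal X$ with at most $K$ centers. Project each center onto the convex hull of its cluster, which increases no distance within that cluster. Each center then has the form $(c,w)$, with $\|c\|\le\Lambda^2$, $\ w\ge0$ and $\sum_iw_i=R$.

Let point $i$ belong to this cluster, and put $u_i=\|y_i-c\|^2\le2R$. Its squared distance to the center is at least
$$u_i+(R-w_i)^2\ge R^2+u_i-2Rw_i .$$
Its distance is at least
$$\sqrt{R^2+u_i}-w_i\ge R+\frac{u_i}{2R}-\frac{u_i^2}{8R^3}-w_i\ge R+\frac{u_i-1-2Rw_i}{2R}.$$
For both objectives, Lemmas 8 and 10 therefore give
$$\Psi\ge\frac1n\sum_iu_i-1-\frac{2KR^2}{n}\ge\Big(\bar S-\frac\Gamma2-1\Big)-2 .$$
This is the second half of (2). To finish the proof of Theorem 6, it remains to prove Lemma 7.

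## 4 Rare Events of Low-Degree Polynomials

Write $f=\sum_{A\subseteq[m]}\hat f(A)\,\omega^A$ for the Fourier expansion on $\{\pm1\}^m$, and define the operator $\mathcal N$ by $\mathcal N\omega^A=|A|\,\omega^A$. Add singleton sets $B$ with $\lambda_B\equiv0$ until every coordinate lies in exactly $\Delta$ sets. Let $\mathbb E_B$ average over the coordinates in $B$, and define
$$Q_Bf=\lambda_B\,\mathbb E_B[\lambda_Bf],\qquad \mathcal H=a\mathcal N+\frac1\Delta\sum_BQ_B,\qquad a=\psi'(\theta).$$
Since $0\preceq Q_B\preceq|B|\,I$, we have $0\preceq\mathcal H\preceq3mI$.

Let $t=\lfloor(\theta+\theta^3)m\rfloor$. Let $V$ consist of the functions that have only degrees $1,\dots,t$ and satisfy $Q_Bf=0$ for all $B$. In terms of coefficients, this condition says
$$\sum_{i\in B}\lambda_{B,i}\,\hat f(A\cup\{i\})=0\qquad\text{whenever }A\cap B=\emptyset. \tag{3}$$
Each equation involves a single degree. So $V$ is invariant under $\mathcal N$, and $\mathcal H=a\mathcal N$ on $V$. Let $P_V$ be the orthogonal projection onto $V$.

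The coefficient vectors have dimension $D\le e^{mh(2\theta)}\le\Lambda$. The rational matrix $P$ that projects orthogonally onto the solutions of (3) can be computed in time $\Lambda^{O(1)}$. For uniform $\omega$, set
$$X=P\,(\omega^A)_{1\le|A|\le t}.$$
Then $\mathbb EX=0$, $\ \mathbb E[XX^{\mathsf T}]=P$ and $\|X\|^2\le D$. For every $v$, the function $\omega\mapsto\langle v,X\rangle$ belongs to $V$ and has norm at most $\|v\|$.

### 4.1 Satisfiable Systems

We use Hamming spheres, as in the classical eigenvalue estimate for Hamming balls (see [Sam08]). Let $\sigma$ be a solution. Let $S_j$ be the sphere of radius $j$ around $\sigma$, and put $\chi_j=\mathbf 1_{S_j}/\sqrt{\mu(S_j)}$. The adjacency operator of the cube is $mI-2\mathcal N$, so
$$\mathcal N\chi_j=\tfrac12\big(m\chi_j-\alpha_j\chi_{j-1}-\alpha_{j+1}\chi_{j+1}\big),\qquad\alpha_j=\sqrt{j(m-j+1)}.$$

Let $p=\frac12-\sqrt{\theta(1-\theta)}$, so that $\sqrt{p(1-p)}=\frac12-\theta$. Let $J$ consist of the $W=\theta^{-7}$ consecutive integers ending at $\lfloor pm\rfloor$. Consider the unit vector $u=W^{-1/2}\sum_{j\in J}\chi_j$.

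For $j$ within distance one of $J$, we have $\alpha_j=(\frac12-\theta)m+O(W)$. So the coefficients of $\sqrt W(\mathcal N-\theta m)u$ are $O(W)$ at interior indices of $J$, at most $m$ in absolute value at four boundary indices, and zero elsewhere. Hence
$$\|(\mathcal N-\theta m)u\|\le2m/\sqrt W+O(W)\le\theta^3m/4 .$$

Let $f$ be the part of $u$ of degrees $1,\dots,t$. Every other degree differs from $\theta m$ by at least $\theta^3m$, so $\|u-f\|\le1/4$. By symmetry, $\hat u(A)$ equals $\sigma^A$ times a function of $|A|$. Since $\lambda_B(\sigma)=0$, the equations (3) hold, and $f\in V$.

We have $\|f\|\le1$ and $\langle f,u\rangle\ge15/16$. Some $j\in J$ therefore has $\langle f,\chi_j\rangle\ge15/(16\sqrt W)$. For $S=S_j$,
$$\mu(S)\,\|\mathbb E[X\mid S]\|^2=\|P_V\chi_j\|^2\ge\frac1{2W}\ge\theta^8,\qquad \mu(S)\le2^{-m}e^{mh(p)}=\rho .$$
This proves item 1 of Lemma 7.

### 4.2 A Stable Log-Sobolev Inequality

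For a function $g$ on a cube and a coordinate $i$, write $g=u_i+v_i\omega_i$, where $u_i$ and $v_i$ do not depend on $\omega_i$. Define
$$\sigma_i^g(\omega)=\operatorname{sign}\big(u_i(\omega)v_i(\omega)\big),\qquad\operatorname{sign}(0)=1 .$$
This attaches an assignment to every point of the cube. Its $i$-th value depends only on the values of $g$ on the edge through $\omega$ in direction $i$. In particular, it is unchanged when $g$ is restricted to a subcube containing that edge.

**Lemma 11.** *For every set $B$ of the padded system and every $g:\{\pm1\}^B\to\mathbb R$,*
$$|B|\big(\psi(\theta)-a\theta\big)\mathbb Eg^2+a\langle g,\mathcal Ng\rangle+(\mathbb E\lambda_Bg)^2-\mathrm{Ent}(g^2)\ \ge\ \theta^{5/2}\,\mathbb E\big[g^2\,\mathbf 1\{\lambda_B(\sigma^g)\ne0\}\big].$$

*Proof.* By homogeneity, assume $\mathbb Eg^2=1$. Entropies refer to the density $g^2$. Put
$$w_i=u_i^2+v_i^2,\qquad\theta_i=v_i^2/w_i,\qquad b_i=2u_iv_i/w_i,$$
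with $\theta_i=b_i=0$ where $w_i=0$. Then $w_i$ is the density of $\omega_{-i}$, and $b_i$ is the conditional mean of $\omega_i$. Since $|b_i|=2\sqrt{\theta_i(1-\theta_i)}$, we get $\mathbb E[w_i\psi(\theta_i)]=\ln2-H(\omega_i\mid\omega_{-i})$. Also $\langle g,\mathcal Ng\rangle=\sum_i\mathbb E[w_i\theta_i]$. So the left side equals
$$\sum_i\mathbb E\Big[w_i\big(\psi(\theta)+a(\theta_i-\theta)-\psi(\theta_i)\big)\Big]+\Big[H(\omega)-\sum_iH(\omega_i\mid\omega_{-i})\Big]+(\mathbb E\lambda_Bg)^2 .$$

All three terms are nonnegative, by Lemma 5 and Fact 2. If their sum is at least $\theta^{5/2}$, we are done. Suppose that it is smaller. We show that $\lambda_B(\sigma^g)=0$ everywhere.

Let $\bar b_i=\mathbb E[w_ib_i]$. Lemma 5, Fact 2(3) and Pinsker's inequality give
$$\mathbb E\big[w_i(\theta_i-\theta)^2\big]=O(\theta^{5/2}),\qquad\mathbb E\big[w_i(b_i-\bar b_i)^2\big]=O(\theta^{5/2}),\qquad|\mathbb E\lambda_Bg|\le\theta^{5/4}. \tag{4}$$
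The first bound implies $\operatorname{Var}g\le\langle g,\mathcal Ng\rangle=O(\theta)$. The cube has at most $64$ points. So, after replacing $g$ by $-g$ if necessary, $g=1+O(\sqrt\theta)$ at every point. The same then holds for $u_i$ and $w_i$.

Now (4) gives the pointwise bounds $\theta_i=\theta+O(\theta^{5/4})$ and $b_i=\bar b_i+O(\theta^{5/4})$. The first of these yields
$$|v_i|=\sqrt\theta\,\big(1+O(\theta^{1/4})\big),\qquad|b_i|=2\sqrt\theta\,\big(1+O(\theta^{1/4})\big).$$
By the second, $b_i$ has a constant sign $\sigma_i$. This is also the sign of $v_i$, and $\sigma^g\equiv\sigma$. Consequently
$$\mathbb E\lambda_Bg=\sum_i\lambda_{B,i}\,\mathbb Ev_i=\sqrt\theta\,\big(\lambda_B(\sigma)+O(\theta^{1/4})\big).$$
By (4), the integer $\lambda_B(\sigma)$ is $O(\theta^{1/4})$, and so it is zero. ∎

**Lemma 12.** *If the system is far, then every $f$ on $\{\pm1\}^m$ with $\|f\|=1$ satisfies*
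$$\langle f,\mathcal Hf\rangle\ge(a\theta+8\theta^3)m+\mathrm{Ent}(f^2)-m\psi(\theta).$$

*Proof.* For each $B$, fix the coordinates outside $B$ and apply Lemma 11 to the restriction $g$ of $f$. Average over the fixed coordinates and sum over $B$. By Fact 2,
$$\sum_B\mathbb E\,\mathrm{Ent}(g^2)=\sum_B\big(|B|\ln2-H(\omega_B\mid\omega_{-B})\big)\ge\Delta\,\mathrm{Ent}(f^2).$$
At each $\omega$, all the local assignments are restrictions of the single assignment $\sigma^f(\omega)$, which violates at least $\delta m$ equations. Hence
$$\Delta\Big(m\big(\psi(\theta)-a\theta\big)+\langle f,\mathcal Hf\rangle-\mathrm{Ent}(f^2)\Big)\ge\theta^{5/2}\delta m .$$
Finally, $\theta^{5/2}\delta/\Delta\ge8\theta^3$ for small $\theta$. ∎

### 4.3 Far Systems

We turn Lemma 12 into an exponentially small bound by using the locality of $\mathcal H$, in the manner of Combes–Thomas decay estimates [CT73].

**Lemma 13.** *If the system is far and $u$ is supported on a set $A$ with $\mu(A)\le\rho M$, then $\|P_Vu\|\le\|u\|/M$.*

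*Proof.* Let $s=\lceil\theta^4m\rceil$, and let $A'$ be the Hamming neighborhood of $A$ of radius $6s$. Then
$$\mu(A')\le\rho M\,e^{mh(7\theta^4)}\le\rho\,e^{2\theta^3m}.$$
By Fact 2(1) and Lemma 12, every unit function $f$ supported on $A'$ has $\langle f,\mathcal Hf\rangle\ge(a\theta+6\theta^3)m$. On $V$, in contrast, all eigenvalues of $\mathcal H$ are at most $at\le(a\theta+2\theta^3)m$.

Put $\mathcal T=I-\mathcal H/(3m)\succeq0$, and let $\Pi$ be multiplication by $\mathbf 1_{A'}$. One application of $\mathcal T$ extends a support by Hamming distance at most six. Thus $\mathcal T^su=(\Pi\mathcal T\Pi)^su$. Since $\mathcal T$ is self-adjoint and preserves $V$, it commutes with $P_V$. Therefore
$$\Big(1-\frac{a\theta+2\theta^3}{3}\Big)^s\|P_Vu\|\le\|\mathcal T^su\|\le\Big(1-\frac{a\theta+6\theta^3}{3}\Big)^s\|u\| .$$
It follows that $\|P_Vu\|\le(1-\theta^3)^s\|u\|\le\|u\|/M$. ∎

Let $v$ be a unit vector, and let $f=\langle v,X\rangle\in V$. The set $A=\{|f|>\tau\}$ has measure at most $\tau^{-2}=\rho M$. For $u=f\mathbf 1_A$, Lemma 13 gives
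$$\|u\|^2=\langle f,u\rangle=\langle f,P_Vu\rangle\le\|u\|/M .$$
So $\|u\|^2\le M^{-2}$. This proves item 2 of Lemma 7, and completes the proof of the lower bounds.

## 5 A Bi-criteria Scheme with $2^{O(k)}\log(1/\varepsilon)$ Centers

This section proves Theorem 2. It is independent of Sections 3 and 4, and it reuses some of their letters. We first treat points in a ball, allowing an additive error, and then reduce the general case to this one.

### 5.1 Two Rounding Lemmas

For a list of points $W$ and a linear subspace $U$, let $F(U)=\sum_{x\in W}\operatorname{dist}(x,U)^z$.

**Lemma 14.** *Given $W$, $k$ and a rational $\xi>0$, one can find in polynomial time a rational subspace $U$ with $\dim U\le2k$ and $F(U)\le\min_{\dim U'\le k}F(U')+\xi$.*

*Proof.* Minimize the convex function $\sum_x\|(I-Z)x\|^z$ over symmetric matrices with $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le k$. The projection onto any $U'$ of dimension at most $k$ is feasible, with value $F(U')$.

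Let an optimal $Z$ have eigenvalues $\zeta_i$ and orthonormal eigenvectors $u_i$. Put $\pi_i=1-(1-\zeta_i)^2\in[0,1]$, so that $\sum_i\pi_i\le2k$. Place half-open intervals of lengths $\pi_i$ consecutively in $[0,2k)$. For $t\in[0,1)$, let $U_t$ be spanned by those $u_i$ whose interval meets $t+\mathbb Z$. Then $\dim U_t\le2k$, and for uniform $t$,
$$\mathbb E\operatorname{dist}(x,U_t)^2=\sum_i(1-\pi_i)\langle x,u_i\rangle^2=\|(I-Z)x\|^2 .$$
Since $z\le2$, Jensen's inequality shows that $\mathbb EF(U_t)$ is at most the optimum of the program. There are at most $d+1$ different subspaces $U_t$, and we take the best.

The convex program, the diagonalization and the comparisons can be carried out to any polynomial number of bits in polynomial time. Replacing the $u_i$ by rational approximations of this precision makes the total loss at most $\xi$. ∎

For $h\ge0$, let $\varphi_h(s)=(h^2+s^2)^{z/2}-h^z$. On $s\ge0$ this function is increasing and convex, and it is concave as a function of $s^2$. As $\varphi_h(0)=0$,
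$$\varphi_h(2s)\le4\varphi_h(s),\qquad\varphi_h(s/128)\le\varphi_h(s)/128,\qquad\varphi_h(s)\le s^z. \tag{5}$$

**Lemma 15.** *Let rational points $p_x$ and rational numbers $h_x^2$ be given, and put $\mathcal E(A)=\sum_x\varphi_{h_x}(\operatorname{dist}(p_x,A))$. In polynomial time one can find $A\subseteq\{p_x\}$ with $|A|\le2k$ such that $\mathcal E(A)\le64\,\mathcal E(O)$ for every set $O$ of at most $k$ centers.*

*Proof.* We use filtering [LV92]. Moving each center of $O$ to its closest point $p_y$ at most doubles each $\operatorname{dist}(p_x,O)$. So the linear program
$$\min\sum_{x,y}u_{xy}\,\varphi_{h_x}(\|p_x-p_y\|)\quad\text{subject to}\quad\sum_yu_{xy}=1,\quad0\le u_{xy}\le v_y,\quad\sum_yv_y\le k$$
has value at most $4\mathcal E(O)$. Round its coefficients up to rationals, within a factor of two, and solve it. This gives a solution of true value at most $8\mathcal E(O)$.

Let $r_x$ be the least radius for which $B_x=\{y:\|p_x-p_y\|\le r_x\}$ satisfies $\sum_{y\in B_x}u_{xy}\ge1/2$. Then $\sum_x\varphi_{h_x}(r_x)\le16\mathcal E(O)$.

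Scan the points by increasing $r_x$. Select $p_x$ if $B_x$ is disjoint from the sets of the points already selected. Each selected set has $v$-mass at least $1/2$, so at most $2k$ points are selected. Every $p_x$ is within $2r_x$ of one of them. Now apply (5). ∎

### 5.2 Points in a Ball

**Lemma 16.** *Let $W$ lie in a given ball of rational center and radius $R$, and let $\eta\in(0,1/2]$ be rational. In polynomial time one can find a set $C$ of $2^{O(k)}\log(1/\eta)$ centers with $\Phi(C,W)\le OPT(W,k)+\eta R^z|W|$.*

*Proof.* Translate and scale so that the ball is the unit ball. Put $\xi=\eta|W|/2$ and $OPT=OPT(W,k)$, and let $O$ be an optimal set of centers.

*Choosing a subspace.* Apply Lemma 14 to $W$ to obtain $U_1$. Apply it again to the components of the points orthogonal to $U_1$, and add the resulting subspace to $U_1$. This gives $U\supseteq U_1$ of dimension $q\le4k$. Writing $U^*=U_1+\operatorname{span}O$, we have
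$$F(U_1)\le OPT+\xi,\qquad F(U)\le F(U^*)+\xi .$$

Let $O'$ be the projection of $O$ onto $U_1$. Take a point $x$ with nearest center $o\in O$. Let $s$ be the distance between their projections onto $U_1$. Put $h=\operatorname{dist}(x,U_1)$ and $h^*=\operatorname{dist}(x,U^*)\le h$. Then $\|x-o\|^2\ge s^2+h^{*2}$, while $\operatorname{dist}(x,O')^2\le s^2+h^2$. Concavity of $t\mapsto t^{z/2}$ gives
$$\operatorname{dist}(x,O')^z-\|x-o\|^z\le h^z-(h^*)^z .$$
Summing over $x$,
$$\Phi(O',W)\le OPT+F(U_1)-F(U^*)\le2\,OPT-F(U)+2\xi .$$

Let $p_x$ be the projection of $x$ onto $U$, and let $h_x=\operatorname{dist}(x,U)$. Every $A\subset U$ satisfies $\Phi(A,W)=F(U)+\mathcal E(A)$. The previous inequality thus becomes
$$F(U)+\tfrac12\mathcal E(O')\le OPT+\xi. \tag{6}$$
So it is enough to halve the part of the cost that arises inside $U$.

*Rounding inside the subspace.* If $q=0$, the center $0$ suffices by (6). Otherwise, Lemma 15 gives $A\subseteq\{p_x\}$ with $|A|\le2k$ and $\mathcal E(A)\le64\,\mathcal E(O')$. Let $a_x\in A$ be closest to $p_x$, and put $s_x=\|p_x-a_x\|\le2$.

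Let $\mathcal L$ be the lattice generated by a rational orthogonal basis of $U$ whose vectors have lengths between $1/(256\sqrt q)$ and $1/(128\sqrt q)$. Choose a center for each $x$ as follows.

- If $s_x\le\eta/2$, use $a_x$.
- Otherwise, let $j$ be the integer with $2^{j-1}<s_x\le2^j$, and use a point of $a_x+2^j\mathcal L$ closest to $p_x$. Its distance from $p_x$ is at most $2^j/256\le s_x/128$.

Let $C$ be the set of centers used. By (5) and (6),
$$\Phi(C,W)\le F(U)+\frac{\mathcal E(A)}{128}+\frac{\eta|W|}{2}\le OPT+\eta|W| .$$

There are $O(k\log(1/\eta))$ pairs $(a_x,j)$. For each pair, the lattice cells of the points used lie in a ball of radius $2^{j+1}$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$, so there are $2^{O(q)}$ such cells. Hence $|C|\le2^{O(k)}\log(1/\eta)$. The lattice is never enumerated, so the running time is polynomial for every $k$. ∎

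### 5.3 The General Case

*Proof of Theorem 2.* Let $O$ be optimal for $\mathcal X$, and write $OPT=OPT(\mathcal X,k)$. Lemma 15, with $p_x=x$ and $h_x=0$, gives a set $A$ with $|A|\le2k$ and $\Phi(A,\mathcal X)\le64\,OPT$. Let $a_x\in A$ be closest to $x$, and put $s_x=\|x-a_x\|$.

Set $b=\lceil384/\varepsilon\rceil$. Partition the points with $s_x>0$ into *windows*
$$W_{a,i}=\{x:\ a_x=a,\ \ b^{i-1}<s_x\le b^i\},\qquad a\in A,\ i\in\mathbb Z .$$
Apply Lemma 16 to each nonempty window $W$, with $R=b^i$ and $\eta=b^{-3}$. This gives a set $C_W$ of $2^{O(k)}\ell$ centers with
$$\Phi(C_W,W)\le\Phi(O,W)+\Phi(A,W)/b. \tag{7}$$

The *saving* of $W$ is $\Phi(A,W)-\Phi(A\cup C_W,W)\ge0$. Compute a nonnegative estimate of it with error at most $\Phi(A,W)/b$. Output $A$ together with the sets $C_W$ of the $4k^2$ windows with the largest estimates, or of all windows if there are fewer. This uses $2^{O(k)}\ell$ centers.

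For the analysis, let $o_x\in O$ be closest to $x$. Call $x$ *critical* if
$$2s_x/b<\|o_x-a_x\|<2s_x .$$
For a fixed pair $(a_x,o_x)$, this confines $s_x$ to an interval of ratio $b$, which meets at most two windows. So at most $4k^2$ windows contain critical points.

If $x$ is not critical, the triangle inequality gives $\|x-o_x\|\ge(1-2/b)s_x$. Hence
$$s_x^z\le\|x-o_x\|^z+4s_x^z/b. \tag{8}$$

Use (7) on the windows containing critical points and (8) on the others. It follows that $\Phi(A,\mathcal X)$ minus the total saving of the former windows is at most $OPT+4\Phi(A,\mathcal X)/b$. The total saving of the windows we chose is smaller by at most $2\Phi(A,\mathcal X)/b$. The output therefore costs at most
$$OPT+6\,\Phi(A,\mathcal X)/b\le(1+\varepsilon)\,OPT .\qquad∎$$

## 6 Conclusion

For every fixed $k\ge2$, a fully polynomial bi-criteria scheme for Euclidean $k$-median or $k$-means can use $O(\log(1/\varepsilon))$ centers. Under the randomized Almost ETH, no smaller power of $\log(1/\varepsilon)$ suffices.

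Three questions remain. The first is whether the lower bound follows from $\mathsf P\ne\mathsf{NP}$. The second is whether $o(\log(1/\varepsilon))$ centers can suffice, which Theorem 1 does not exclude. The third is the time needed to compete with two centers using a large constant number of centers. Our conditional lower bound on this time is quasi-polynomial in $1/\varepsilon$, while the algorithms we know are exponential in $\mathrm{poly}(1/\varepsilon)$.

## References

- [ACKS15] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean $k$-means. SoCG 2015.
- [Ant26] Anthropic. A $2^{o(n)}$-time algorithm for 3-SAT. Preprint, October 2026, as cited in arXiv:2612.22155.
- [BBH+12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC 2012.
- [BFJ17] A. Bhattacharya, Y. Freund, R. Jaiswal. On the $k$-means/median cost function. arXiv:1704.05232.
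- [BGJ20] A. Bhattacharya, D. Goyal, R. Jaiswal. Hardness of approximation of Euclidean $k$-median. arXiv:2011.04221.
- [Bha26] V. Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531.
- [CKL22] V. Cohen-Addad, Karthik C. S., E. Lee. Johnson Coverage Hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. SODA 2022.
- [CKSS26] V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268.
- [CT73] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys., 1973.
- [Din07] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
- [HL19] S. B. Hopkins, J. Li. How hard is robust mean estimation? arXiv:1903.07870.
- [HM04] S. Har-Peled, S. Mazumdar. On coresets for $k$-means and $k$-median clustering. STOC 2004.
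- [HT16] D. Hsu, M. Telgarsky. Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv:1607.06203.
- [KM26] Karthik C. S., D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892.
- [KSS10] A. Kumar, Y. Sabharwal, S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. J. ACM, 2010.
- [LMTZ15] G. Lerman, M. McCoy, J. Tropp, T. Zhang. Robust computation of linear models by convex relaxation. Found. Comput. Math., 2015.
- [LV92] J.-H. Lin, J. S. Vitter. Approximation algorithms for geometric median problems. Inform. Process. Lett., 1992.
- [MMSW16] K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for $k$-means. APPROX 2016.
- [PS19] Y. Polyanskiy, A. Samorodnitsky. Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. arXiv:1606.07491.
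- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. System Sci., 1991.
- [Sam08] A. Samorodnitsky. A modified logarithmic Sobolev inequality for the Hamming cube and some applications. Preprint, 2008.
- [SW18] C. Sohler, D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. FOCS 2018.
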